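# TWO NOISE LEVELS SUFFICE: STABLE MULTISCALE DISENTANGLEMENT FOR ARBITRARY INFOMAX ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theory of unsupervised disentanglement should say which representations an objective actually selects. It was recently argued that information maximization with a factorized Gaussian encoder selects the generative factors, provided they are independent, orthogonal, weakly nonlinear and separated in scale. That argument is asymptotic and compares the factors only with their rotations. Here, we prove a finite-noise theorem for all stochastic codes with any number of latents. Every code that is nearly optimal at two noise levels assigns each factor to one latent, with an explicit error bound. Independence and orthogonality need only hold approximately, and among scalar factors only the Gaussian ones need distinct scales. The bound has the optimal order in both the objective gap and the model error, and one noise level is not enough. We also show that exact recovery fails under the original assumptions, so an error term is unavoidable.

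## 1 INTRODUCTION

Independent factors cannot be recovered from their nonlinear mixtures without an inductive bias. One widely used bias is an encoder whose coordinates are conditionally independent. In variational autoencoders, this restriction selects principal axes in linear models (Lucas et al., 2019) and promotes orthogonal decoder Jacobians in nonlinear ones (Rolínek et al., 2019; Reizinger et al., 2022). Allen (2024) derives identifiability from two pointwise conditions on the decoder, which diagonal posteriors encourage in aggregate. These analyses assume a prescribed latent prior.

A second line of work asks when the generative model is unique. Results are available for conformal generators (Buchholz et al., 2022) and, under further conditions, for analytic orthogonal generators (Simon et al., 2026). Buchholz & Schölkopf (2024) approximately recover non-Gaussian factors under nearly isometric mixing, using a specially chosen diffeomorphic unmixing. Auxiliary variables or recorded augmentation strengths can also identify factors (Khemakhem et al., 2020; Smith, 2026). These results do not describe the near-optimizers of a prior-free information objective.

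The closest work is Anonymous (2026), which builds on Lyo et al. (2025). Its Theorem 3.1 states that the maximally informative factorized Gaussian encoder of a noisy image gives each factor its own latent, and that the latents activate in order of energy. The proof works to leading order in the noise. It leaves open whether a rescaled, nonlinear or stochastic code could do as well while mixing the factors.

We answer this question with a stability theorem (Theorem 3.1), compared with the earlier statement in Table 1. Our conclusion is exact for exact orthogonal products and approximate near them. Proposition 4.2 shows that the exact conclusion of the earlier theorem is false for some generators satisfying all of its assumptions.

| | Anonymous (2026) | This paper |
|---|---|---|
| Competing codes | rotations of the factors | all stochastic codes, any width |
| Noise | leading order at high SNR | two finite levels |
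| Optimality | exact | any sufficiently small gap |
| Independence, orthogonality | exact | up to a mean-square error |
| Generator | smooth and injective | neither is required |
| Distinct energies | all factors | only Gaussian factors |
| Error bound | none | explicit, with matching examples |

Table 1: Scope of the two disentanglement theorems.

## 2 PRELIMINARIES

### 2.1 InfoMax with a Factorized Encoder

Let $X\in\mathbb R^d$ be an image and $X_\gamma=\sqrt\gamma X+N$ its observation at SNR $\gamma$. Throughout, $N$ denotes independent standard Gaussian noise. A *code* $Z=(Z_1,\dots,Z_M)$ is drawn from $X$ by any Markov kernel, with coordinates in any standard Borel spaces. Its *gap* is

$$\mathcal G_\gamma(Z)=I(X;X_\gamma\mid Z)+\inf_q\,\mathbb E\,\mathrm{KL}\big(P_{Z|X_\gamma}\,\|\,q(\cdot|X_\gamma)\big),\tag{1}$$

where $q$ ranges over factorized encoders $\prod_i q_i(z_i|x_\gamma)$. For real latents, restricting $q$ to diagonal Gaussians gives the *Gaussian gap* $\mathcal G^{\mathcal N}_\gamma\ge\mathcal G_\gamma$.

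When $Z$ has finite differential entropy,

$$I(X;X_\gamma)-\mathcal G_\gamma(Z)=\sup_q\big\{h(Z)+\mathbb E\log q(Z|X_\gamma)\big\}.$$

Minimizing the gap therefore maximizes the information bound of Barber & Agakov (2003), and no prior is involved. The two terms of Eq. 1 quantify the two requirements in the proof of Anonymous (2026): sufficiency of the code, and small posterior total correlation.

### 2.2 Measuring Dependence

We use the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and the dependence measure

$$\mathcal D(A;B)=H(P_{AB},P_A\otimes P_B).$$

It vanishes exactly under independence, obeys data processing, and satisfies $\mathcal D^2\le I$.

## 3 STABILITY OF THE INFOMAX CODE

**Assumption 1.** There is a centered vector $W=(W_1,\dots,W_K)\in\mathbb R^n$ of $K\ge2$ independent scalar or vector factors with the following properties.

- *(B1) (Regular factors)* $W$ has density $e^{-V}$, where $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$. Moreover, $V$ is the sum of a $\mu$-strongly convex function and a function of oscillation at most $\omega$. We set $\chi=Le^\omega/\mu$.
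- *(B2) (Approximate separability)* $\mathbb E|X-x_0-UW|^2\le\varepsilon^2$ for some $x_0$ and some $U$ with $U^\top U=I$.

Condition (B1) replaces the earlier assumption of posterior regularity. It allows multimodal laws. It also allows any bounded vector plus isotropic Gaussian jitter, such as a noisy ring. Indeed, the potential is then a quadratic plus a Lipschitz function with bounded Hessian, and smoothing that function on a large scale gives the decomposition (see Bardet et al., 2018).

Condition (B2) covers the weakly nonlinear generators $X=f(y)$ of Anonymous (2026). Suppose the Jacobian stays within $\varepsilon_0$ in Frobenius norm of a matrix with orthogonal columns of energies $a_k$. Take $W_k=\sqrt{a_k}\,y_k$ for the standardized factors $y_k$. Under (B1), the Poincaré inequality gives $\varepsilon\le\sqrt\chi\,\varepsilon_0$.

**Separation** Let $E_{\mathcal K}$ be the coordinate projection onto the factors in a set $\mathcal K$, and let

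$$\Sigma=\gamma\,\mathrm{Cov}\big(W\mid\sqrt{2\gamma}\,W+N\big).$$

Define $\Delta_\gamma$ as the largest number such that, for all symmetric matrices $\Gamma$,

$$16\gamma^2\,\mathbb E\|\Gamma\Sigma-\Sigma\Gamma\|_F^2\ \ge\ \Delta_\gamma^2\,\mathrm{dist}_F\big(\Gamma,\mathrm{span}\{E_{\{k\}}\}\big)^2.\tag{2}$$

Lemma A.8 evaluates this constant for $\gamma\ge4L$. For scalar factors, $\Delta_\gamma>0$ unless two of them are Gaussian with the same energy. For Gaussian factors, $\Delta_\gamma\asymp\min_{k\ne l}|a_k^{-1}-a_l^{-1}|$. In general, if $\Delta_\gamma=0$ and $X=W$, some code that is not aligned with the factors has zero gap. Positivity is therefore necessary.

### 3.1 Multiscale disentanglement

**Theorem 3.1** (Stable hierarchical representation). *There is a universal constant $C$ with the following property. Suppose Assumption 1 holds, $\gamma\ge4L$ and $\Delta_\gamma>0$. Let $Z$ be any code with $\mathcal G_\gamma(Z)+\mathcal G_{2\gamma}(Z)\le\delta$, where $\delta>0$, and suppose*

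$$r:=C\,n^{3/2}\chi\,\frac{\gamma}{\Delta_\gamma}\sqrt{\delta+\gamma\varepsilon^2}\ \le\ 1.$$

*Then the factors can be partitioned into possibly empty sets $\mathcal K_1,\dots,\mathcal K_M$ such that, for every $i$:*

*(i) (Recovery) For some function $\psi_i$,*
$$\mathbb E\min\{1,\,L\,|W_{\mathcal K_i}-\psi_i(Z_i)|^2\}\le r^2.$$

*(ii) (Exclusivity) The latent is nearly independent of the other latents and of a noisy view of the other factors:*
$$\mathcal D(Z_i;Z_{-i})\le r,\qquad \mathcal D\big(Z_i;\sqrt L\,W_{\mathcal K_i^c}+N\big)\le r.$$

*(iii) (Hierarchy) For every SNR $t\in[0,\gamma]$,*
$$\big|\mathcal D(Z_i;X_t)-\mathcal D(W_{\mathcal K_i};\sqrt t\,W_{\mathcal K_i}+N)\big|\le r.$$

*(iv) (One factor per latent) If also $\mathcal G^{\mathcal N}_\gamma(Z)+\mathcal G^{\mathcal N}_{2\gamma}(Z)\le\delta$, then $\mathcal K_i$ is empty or consists of one scalar factor.*

The bound depends on neither the image dimension $d$ nor the width $M$. If the gaps and $\varepsilon$ vanish, letting $\delta\to0$ shows that each factor is a function of a single latent.

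Part (iii) gives the order of activation. A latent assigned to the scalar factor $k$ follows the profile $\Phi_k(ta_k)$ up to $r$, where $\Phi_k(u)=\mathcal D(y_k;\sqrt u\,y_k+N)$. This function is nondecreasing, with $\Phi_k(u)^2\le u/2$ and $\Phi_k(1)>0$, so the onset is at $t\asymp1/a_k$. For identically distributed $y_k$, the entire profiles are ordered by energy, up to $2r$.

Intuitively, factorization at one noise level forces the image to be locally additive in the latents. Factorization at a second level forces the summands to be orthogonal. The resulting subspaces cannot drift across the data distribution, and they must nearly commute with the posterior covariance. Eq. 2 then aligns them with the factors. The full proof is in Appx. A.2.

### 3.2 Optimal codes

The *factor code* is $Z=W$, drawn from its conditional law if $X$ does not determine it.

**Corollary 3.2.** *Assume the hypotheses on the model in Theorem 3.1. Constants in $O(\cdot)$ depend only on the law of $W$.*

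*(a) If the summed gap of $Z$ at $\gamma$ and $2\gamma$ exceeds that of the factor code by at most $s$, then the theorem applies with $\delta=\frac32\gamma\varepsilon^2+s$. At $\gamma=4L$, this gives $r=O(\varepsilon+\sqrt s)$.*

*(b) Suppose the factors are scalar and their potentials satisfy $|V_k'''|\le L_3$. If the same comparison holds for Gaussian gaps, then all four parts apply with*
$$\delta=3\gamma\varepsilon^2+C'KL_3^2\gamma^{-3}+s,$$
*where $C'$ is universal. For Gaussian factors, $r=O(\varepsilon+\sqrt s)$ at $\gamma=4L$. In general, $r=O(\gamma^{3/2}\varepsilon+\gamma^{-1/2}+\gamma\sqrt s)$ for large $\gamma$.*

In particular, optimal Gaussian encoders at $\gamma=\varepsilon^{-1/2}$ recover non-Gaussian factors with error $O(\varepsilon^{1/4})$, even when all energies are equal.

## 4 EXAMPLES AND LOWER BOUNDS

### 4.1 Gaussian factors

Let $y\sim\mathcal N(0,I_2)$ and $W=\Lambda y$, where $\Lambda=\mathrm{diag}(\sqrt{a_1},\sqrt{a_2})$ and $a_1<a_2\le2a_1$. Then $L=1/a_1$ and $\chi\le2$. Let $R$ be the rotation by $\vartheta\in(0,\pi/4]$, and let $\gamma\ge4L$.

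**Proposition 4.1** (Sharpness). *In each case below, $\mathbb E\min\{1,L|W_k-\psi(Z_i)|^2\}\gtrsim\vartheta^2$ for all $i,k,\psi$.*

*(a) For $X=W$, the code $Z=R(\gamma I+\Lambda^{-2})^{1/2}W$ has $\mathcal G^{\mathcal N}_\gamma=0$.*

*(b) For $X=W$, the code $Z=RW$ has summed Gaussian gap $\delta$ with $\gamma\sqrt\delta/\Delta_\gamma\lesssim\vartheta$.*

*(c) For $X=R\Lambda R^\top y$, the code $Z=R^\top X$ has zero Gaussian gap at every SNR, and $\gamma^{3/2}\varepsilon/\Delta_\gamma\lesssim\vartheta$ at $\gamma=4L$.*

By (a), one noise level does not suffice, even with distinct energies. By (b), the joint dependence on $\delta$, $\gamma$ and $\Delta_\gamma$ is optimal. By (c), so is the linear dependence on $\varepsilon$.

### 4.2 Weakly nonlinear orthogonal generators

Call a code *aligned* if its coordinates are invertible reparametrizations of the individual factors, up to permutation.

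**Proposition 4.2** (Exact recovery fails). *Fix $0<a_1<a_2$ and let $y\sim\mathcal N(0,I_2)$. There are smooth bi-Lipschitz maps $f:\mathbb R^2\to\mathbb R^2$, arbitrarily close to $y\mapsto\Lambda y$ in the uniform $C^2$ norm and with everywhere orthogonal Jacobian columns, such that $X=f(y)$ satisfies*

$$\mathcal G^{\mathcal N}_\gamma(X)=o(1/\gamma),\qquad \inf_{Z\ \rm aligned}\mathcal G_\gamma(Z)\ge c_f/\gamma$$

*as $\gamma\to\infty$, for some $c_f>0$.*

These models satisfy assumptions (A1)–(A6) of Anonymous (2026). Yet at every large SNR the raw pixels beat every aligned code, for Gaussian and for general factorized encoders.

## 5 DISCUSSION

Two noise levels turn encoder factorization into a quantitative guarantee over all codes, without a latent prior. The guarantee also applies to continuous schedules. If the gap averaged log-uniformly over $[\gamma_0,4\gamma_0]$ is at most $\delta/2$, then some pair $(\gamma,2\gamma)$ in that range has summed gap at most $\delta$.

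Several limits remain. Like the earlier theorem, ours concerns the population information criterion, and not the guidance loss or optimizer used in experiments. Condition (B1) asks for more than smoothness of the density. We do not claim that the factor $n^{3/2}\chi$, or the exponent $1/4$ after Corollary 3.2, is optimal.

## A APPENDIX

### A.1 Hellinger Distance and Regular Laws

We write $\lesssim$ for inequality up to a universal constant. For a random vector or matrix, let

$$\|F\|_*=(\mathbb E\min\{1,|F|^2\})^{1/2},$$

using the Frobenius norm for matrices. This satisfies the triangle inequality and $\|cF\|_*\le\max\{1,|c|\}\|F\|_*$.

We write $F\approx_tG$ if $\|F-G\|_*\lesssim t$, and $P\approx_tQ$ if $H(P,Q)\lesssim t$. Variables are *$t$-independent given $O$* if their joint law with $O$ is $\approx_t$ the law formed by multiplying their conditional marginals. Every argument chains a bounded number of these relations.

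We use the following standard facts.

- $H$ is a metric that contracts under channels. It is unchanged when the same conditional law is appended to both arguments.
- $H^2$ is jointly convex, subadditive over products, and at most KL. In particular, $\mathcal D$ is 3-Lipschitz in the joint law.
- Changing the underlying law from $P$ to $Q$ changes $\|F\|_*$ by at most $H(P,Q)$.
- $H^2(\mathcal N(a,I),\mathcal N(b,I))\asymp\min\{1,|a-b|^2\}$.

**Lemma A.1** (Conditioning).

*(i) $\mathbb E_PH^2(P_{B|A},Q_{B|A})\le4H^2(P_{AB},Q_{AB})$. Hence adding a second, conditionally independent copy of $B$ given $A$ multiplies the distance between two laws by at most 4.*

*(ii) If $\mathbb E H^2(\mathcal N(F,I),Q(\cdot|A))\lesssim t^2$ for some kernel $Q$, then $F\approx_t\psi(A)$ for some $\psi$.*

*(iii) Let $A,B,C$ be $t$-independent given $O$. If $F\approx_t\phi(A,C,O)$ and $F\approx_t\tilde\phi(B,C,O)$, then $F$ is $\approx_t$ a function of $(C,O)$.*

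*Proof.* (i) The left side is $H^2(P_{AB},P_AQ_{B|A})$. Apply the triangle inequality through $Q_{AB}$.

(ii) Let $F'$ be a conditionally independent copy of $F$ given $A$. The triangle inequality through $Q(\cdot|A)$ gives $F\approx_tF'$. Represent $F'$ as a function of $A$ and an independent uniform variable. Then *freeze* that variable at a value where the squared error is at most its average.

(iii) Under the conditional product law, $\phi\approx_t\tilde\phi$. Represent $B$ as a function of $O$ and an independent uniform variable, and freeze the latter. Then $\phi$ is $\approx_t$ a function of $(C,O)$. Transfer this back to the true law. □

If a density $e^{-w}$ has $aI\preceq\nabla^2w\preceq bI$ with $a>0$, its covariance lies between $I/b$ and $I/a$, by the Cramér–Rao and Brascamp–Lieb inequalities. We call the law *regular* if $\frac12I\preceq\nabla^2w\preceq4I$.

**Lemma A.2** (Regular laws). *Let $\xi$ have a regular law $\nu$.*

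*(i) For any matrix $\Gamma$ and vector $c$, we have $\|\Gamma\xi-c\|_{L^4}\lesssim\|\Gamma\xi-c\|_{L^2}$ and $\|\Gamma\xi-c\|_*\gtrsim\min\{1,\|\Gamma\|_F\}$.*

*(ii) For any unit vector $u$, every set of probability at least $0.99$ contains two points differing by $u$.*

*(iii) The projection of $\xi$ on any plane has density at most 1.*

*Proof.* (i) The first bound is the equivalence of moments for norms of log-concave vectors (Borell, 1974). The second follows from the Paley–Zygmund inequality, since $\mathbb E|\Gamma\xi-c|^2\ge\|\Gamma\|_F^2/4$.

(ii) The Hessian bound gives $\nu(x-u)^2/\nu(x)\le e^4\nu(x-2u)$. By Cauchy–Schwarz, the translate by $u$ of the complement has probability at most $e^2\sqrt{0.01}<0.99$.

(iii) Let $p$ be the conditional density on a parallel plane. Integrating its quadratic lower bound for $\log p$ around any point $x$ gives $1\ge p(x)\cdot2\pi/4$. Average over the planes. □

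### A.2 Proof of Stable Multiscale Disentanglement

**Setup.** Put $\xi=\sqrt\gamma\,W$, $\lambda=L/\gamma\le\frac14$ and $\kappa=\chi/\lambda$. Then $\xi$ has density $e^{-v}$ with $\|\nabla^2v\|_{\rm op}\le\lambda$. Let $S,T,S',T'$ be observations $\xi+N$ with independent noises, and write $O=(S,T)$. Given one, two or three observations, $\xi$ is regular.

We have $\Sigma=\mathrm{Cov}(\xi|O)$ and $\|\Sigma-I/2\|_{\rm op}\le\lambda$. Eq. 2 therefore gives $\Delta_\gamma\le8L$.

An $m$-strongly log-concave law has Poincaré constant at most $1/m$. Perturbing its potential by a function of oscillation $\omega$ multiplies this bound by $e^\omega$ (Bakry et al., 2014). So the law of $\xi$, reweighted by any log-concave likelihood, has Poincaré constant at most $\kappa$. In particular, $I/\lambda\preceq\mathrm{Cov}\,\xi\preceq\kappa I$ and $\chi\ge1$.

The errors in the proof have four sizes:

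$$\tau=\sqrt{\delta+\gamma\varepsilon^2},\qquad\zeta=n^{3/2}\sqrt\kappa\,\tau,\qquad\theta=n^{3/2}\sqrt\chi\,\frac{\gamma\tau}{\Delta_\gamma},\qquad r_0=\sqrt\chi\,\theta=r/C.$$

They satisfy $n\tau\le\zeta\lesssim\theta\le r_0$ and $\sqrt\kappa\,\zeta\lesssim r_0$. By the choice of $C$, we may assume that $r_0$ is below any required universal constant.

**Removing the generator.** The hypotheses imply three properties.

- *(P1)* $\xi\approx_\tau x(Z)$ for some function $x$.
- *(P2)* Any three disjoint groups of latents are $\tau$-independent given $S$, and also given $O$.
- *(P3)* In case (iv), $P_{S,Z_i}\approx_\tau P_S\,q_i(\cdot|S)$ for a Gaussian kernel $q_i$.

For (P1), note that $I(X;X_\gamma|Z)=\mathbb E\,\mathrm{KL}(\mathcal N(\sqrt\gamma X,I)\|P_{X_\gamma|Z})$. Apply Lemma A.1(ii) and then (B2).

For (P2), take $t\in\{\gamma,2\gamma\}$ and a factorized $q$ with $P_{X_t,Z}\approx_\tau P_{X_t}q$. Replace $X$ by $x_0+UW$ inside the channel, keeping $Z$ unchanged. This moves the joint law by at most $t\varepsilon^2/2$ in KL, so the approximation persists. The part of the observation orthogonal to the range of $U$ is now independent noise, which we freeze. What remains is equivalent to $S$, or to the sufficient statistic $S+T$ of $O$. Marginalizing $q$ gives (P2) and (P3).

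**Proof sketch.** Split the latents into two groups $A$ and $B$.

*Step 1 (one level gives additivity).* Exchanging the $B$ parts of two posterior samples nearly preserves their law, so it nearly preserves the sum of their decodings (Lemma A.3).

*Step 2 (two levels give orthogonality).* The same exchange at the next level makes the summands orthogonal (Lemma A.4).

*Step 3 (the summands are projections).* Within one posterior, the summands are complementary orthogonal projections of $\xi$ (Lemma A.5).

*Step 4 (the projection is global).* A Poincaré inequality removes its dependence on the observation, and Eq. 2 aligns it with the factors (Lemmas A.6 and A.7).

The exchange in Steps 1 and 2 is in the spirit of the cut-and-paste lemma of Bar-Yossef et al. (2004).

**Lemma A.3** (Additivity). *Let $\xi$ have any density $e^{-v}$ with $\|\nabla^2v\|_{\rm op}\le\frac14$. Suppose $\xi\approx_\tau x(A,B)$ and that $A,B$ are $\tau$-independent given $S$. Let $(\xi',A',B')$ be a conditionally independent copy given $S$. Then*

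$$m:=x(A,B)+x(A',B')-x(A,B')-x(A',B)\ \approx_\tau\ 0.\tag{3}$$

*Consequently, $\xi\approx_\tau g(A,S)+\tilde g(B,S)$ for some functions $g,\tilde g$.*

*Proof.* Let $p$ be the density of $S$. Given both triples, $S$ has law $\pi_{\xi+\xi'}$, where

$$\pi_w(s)\propto\exp(\langle s,w\rangle-|s|^2)/p(s).$$

Its potential has Hessian $I+\mathrm{Cov}(\xi|S=s)$, which lies between $I$ and $3I$. The log-partition function of this exponential family therefore has Hessian between $I/3$ and $I$. It follows that $\int\sqrt{\pi_w\pi_{w'}}$ lies between $e^{-|w-w'|^2/8}$ and $e^{-|w-w'|^2/24}$, so

$$H^2(\pi_w,\pi_{w'})\asymp\min\{1,|w-w'|^2\}.$$

Let $P$ be the law of $(A,B,A',B',S)$. Form $Q$ by redrawing $S$ from $\pi_w$, with $w=x(A,B)+x(A',B')$. The last display gives $Q\approx_\tau P$.

Let "sw" denote the exchange of $B$ and $B'$. Conditional $\tau$-independence gives $P\approx_\tau P^{\rm sw}$, so $Q\approx_\tau Q^{\rm sw}$. The conditional laws of $S$ under these two measures are $\pi_w$ and $\pi_{w-m}$. Lemma A.1(i) yields Eq. 3.

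Finally, represent $(A',B')$ as a function of $S$ and an independent uniform variable, and freeze the latter. Take $g=x(A,B')-x(A',B')$ and $\tilde g=x(A',B)$. □

**Lemma A.4** (Orthogonality). *Let $G=g(A,S)$ and $\tilde G=\tilde g(B,S)$. Given $O$, draw $G_1,G_2$ from the conditional law of $G$, and $\tilde G_1,\tilde G_2$ from that of $\tilde G$, all independently. Then $\langle G_1-G_2,\tilde G_1-\tilde G_2\rangle\approx_\tau0$.*

*Proof.* Let $P$ be the law of $(S,A,B,T)$. Define $Q$ by drawing $S$ from its true law, then $A$ and $B$ independently from their conditional marginals, then $T\sim\mathcal N(G+\tilde G,I)$. Lemma A.3 and (P2) give $Q\approx_\tau P$.

Let $P_2$ and $Q_2$ be the corresponding laws with two conditionally independent copies of $(A,B)$ given $O$. Lemma A.1(i) gives $P_2\approx_\tau Q_2$. By (P2), $P_2$ is $\approx_\tau$ the law in the statement, which is invariant under the exchange. Hence $Q_2\approx_\tau Q_2^{\rm sw}$.

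With respect to an exchange-invariant measure, $Q_2$ has density

$$\exp\big(-\tfrac12|T-G_1-\tilde G_1|^2-\tfrac12|T-G_2-\tilde G_2|^2\big).$$

Thus $dQ_2^{\rm sw}/dQ_2=e^\ell$, where $\ell=\langle G_1-G_2,\tilde G_1-\tilde G_2\rangle$. We obtain

$$\mathbb E_{Q_2}\min\{1,\ell^2\}\lesssim\mathbb E_{Q_2}(1-e^{\ell/2})^2=H^2(Q_2,Q_2^{\rm sw})\lesssim\tau^2.$$

Transfer this bound to the law in the statement. □

**Lemma A.5** (Local splitting). *Let $\xi\in\mathbb R^n$ be regular with covariance $\Sigma$, and let $\eta>0$. Suppose*

$$\|\xi-G-\tilde G\|_*\le\eta,\qquad\mathcal D(G;\tilde G)\le\eta,\qquad\|\langle G_1-G_2,\tilde G_1-\tilde G_2\rangle\|_*\le\eta,$$

*where the four indexed copies are independent. Then there are an orthogonal projection $\Pi$ and a vector $b$ with $\Pi\xi\approx_{n\eta}G+b$ and $\|\Pi\Sigma\Pi^\perp\|_F\lesssim n\eta$.*

*Proof.* If $n\eta$ exceeds a small universal constant, take $\Pi=0$. Otherwise, define the subadditive functions

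$$\rho(w)=\|\langle G_1-G_2,w\rangle\|_*,\qquad\tilde\rho(w)=\|\langle\tilde G_1-\tilde G_2,w\rangle\|_*.$$

By freezing $G_2$, we see that $\langle G,w\rangle$ is within $\rho(w)$ of a constant in $\|\cdot\|_*$, and likewise for $\tilde G$. We claim that

$$\min\{1,|w|\}\lesssim\rho(w)+\tilde\rho(w)+\eta,\qquad\rho(w)+\tilde\rho(w)\lesssim|w|+\eta.\tag{4}$$

Both functions are bounded by 1 and nondecreasing along rays, so it suffices to take $|w|\le1$. Write $D=G_1-G_2$ and $\tilde D=\tilde G_1-\tilde G_2$. By the first two hypotheses, $\|\langle D+\tilde D,w\rangle\|_*$ is within $O(\eta)$ of $\|\langle\xi_1-\xi_2,w\rangle\|_*$ for independent copies $\xi_1,\xi_2$. The latter is $\asymp|w|$ by Lemma A.2(i). This proves the first bound. The second follows because $D+\tilde D$ and $D-\tilde D$ have the same law.

*Splitting a basis vector.* By the third hypothesis, there are fixed vectors $g_0,\tilde g_0$ with $\mathbb E\tilde\rho(G-g_0)^2\le\eta^2$ and $\mathbb E\rho(\tilde G-\tilde g_0)^2\le\eta^2$. Call a value of $(\xi,G,\tilde G)$ *good* if

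$$|\xi-G-\tilde G|,\quad\tilde\rho(G-g_0),\quad\rho(\tilde G-\tilde g_0)\quad\text{are all at most }100\eta.$$

Good values have probability at least $0.999$. By Lemma A.2(ii), two good values have $\xi$-components differing by the basis vector $e_j$. Let $\alpha_j$ be the difference of their $G$-components, and set $\beta_j=e_j-\alpha_j$. Then $\beta_j$ is within $200\eta$ of the difference of their $\tilde G$-components. With Eq. 4, this gives

$$\tilde\rho(\alpha_j)+\rho(\beta_j)\lesssim\eta.\tag{5}$$

For $0<t\le1$, Eqs. 4 and 5 give $\min\{1,t|\alpha_j|\}\lesssim t+\eta$. Taking $t$ to be a small constant shows $|\alpha_j|,|\beta_j|\lesssim1$. Eq. 4 also shows that any two splittings of $e_j$ satisfying Eq. 5 differ by $O(\eta)$.

Moreover,

$$\langle\xi,\alpha_j\rangle-\langle G,e_j\rangle=\langle\xi-G-\tilde G,\alpha_j\rangle+\langle\tilde G,\alpha_j\rangle-\langle G,\beta_j\rangle\approx_\eta b_j\tag{6}$$

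for some constant $b_j$.

*Orthogonality.* Fix $j$ and $l$. By Eq. 5, $\langle\tilde G,\alpha_j\rangle$ lies within $O(\eta)$ of a constant with probability $0.999$. Add this requirement to the definition of good, and split $e_l$ again. The new vector $\beta_l'$ has $|\langle\alpha_j,\beta_l'\rangle|\lesssim\eta$. Since $|\beta_l'-\beta_l|\lesssim\eta$, we get $|\langle\alpha_j,\beta_l\rangle|\lesssim\eta$.

*Decorrelation.* Let $F=\langle\xi-\mathbb E\xi,\alpha_j\rangle$ and $\tilde F=\langle\xi-\mathbb E\xi,\beta_l\rangle$. Both have bounded fourth moments. By Eq. 5, they are $\approx_\eta$ functions of $G$ and of $\tilde G$, respectively. For a conditionally independent copy $F'$ of $F$ given $G$, Jensen's and Hölder's inequalities give

$$\|F-\mathbb E[F|G]\|_{L^{4/3}}\le\|F-F'\|_*+\|F-F'\|_{L^4}\Pr(|F-F'|>1)^{1/2}\lesssim\eta.$$

The same holds for $\tilde F$. Hence $\mathbb EF\tilde F=\mathbb E\varphi+O(\eta)$, where $\varphi=\mathbb E[F|G]\,\mathbb E[\tilde F|\tilde G]$. Let $P$ be the joint law of $(G,\tilde G)$ and $Q$ the product of its marginals. Then $\mathbb E_Q\varphi=0$, and

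$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le H(P,Q)\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big)\lesssim\eta.$$

Therefore $|\alpha_j^\top\Sigma\beta_l|\lesssim\eta$.

*Rounding.* Let $\mathsf A$ have columns $\alpha_j$. We have shown that $\mathsf A^\top(I-\mathsf A)$ and $\mathsf A^\top\Sigma(I-\mathsf A)$ have Frobenius norm $O(n\eta)$. The first bound implies $\|\mathsf A\|_{\rm op}\le2$. It also places the symmetric matrix $\mathsf B=\mathsf A^\top\mathsf A$ within $O(n\eta)$ of both $\mathsf A^\top$ and $\mathsf A$. Thus $\|\mathsf B-\mathsf B^2\|_F\lesssim n\eta$.

Rounding the eigenvalues of $\mathsf B$ to $\{0,1\}$ gives a projection $\Pi$ with $\|\Pi-\mathsf A\|_F\lesssim n\eta$. The covariance bound follows. Eq. 6 gives the other claim, after absorbing $(\Pi-\mathsf A^\top)\mathbb E\xi$ into $b$. □

The next lemma is a form of the spectral gap bound for the proximal sampler (Chen et al., 2022).

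**Lemma A.6** (Local to global). *Fix an orthogonal projection $\Pi$. Let $O_1=(\Pi S,\Pi T)$ and $O_2=(\Pi^\perp S,\Pi^\perp T)$. Every bounded Hilbert-valued function $F(O)$ satisfies*

$$\mathbb E\,\mathrm{Var}(F|O_2)\le(1+2\kappa)\,\mathbb E\,\mathrm{Var}(F|\xi,O_2).$$

*Proof.* Fix $O_2$ and let $\bar F(\xi)=\mathbb E[F|\xi,O_2]$. Its gradient is the conditional covariance of $F$ with $\Pi(S+T-2\xi)$. Bessel's inequality gives $|\nabla\bar F|^2\le2\,\mathrm{Var}(F|\xi,O_2)$. Apply the Poincaré inequality for $\xi$ given $O_2$, and then the law of total variance. □

**Lemma A.7** (Global splitting). *For every division of the latents into two groups $A,B$, there are a fixed orthogonal projection $\Pi$, a set $\mathcal K$ and functions $\phi,\tilde\phi$ with*

$$\Pi\xi\approx_\zeta\phi(A,O),\qquad\Pi^\perp\xi\approx_\zeta\tilde\phi(B,O),\qquad\|\Pi-E_{\mathcal K}\|_F\lesssim\theta.$$

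*Proof.* Given $O$, let $\eta(O)$ be $\tau$ plus the three errors in the hypotheses of Lemma A.5. By (P2) and Lemmas A.3 and A.4, $\mathbb E\eta^2\lesssim\tau^2$. Lemma A.5 yields $\Pi_{S,T}$ and $b_{S,T}$ with

$$\Pi_{S,T}\,\xi\approx_{n\tau}g(A,S)+b_{S,T},\qquad\Pi_{S,T}^\perp\,\xi\approx_{n\tau}\tilde g(B,S)-b_{S,T},\tag{7}$$

and $\mathbb E\|\Pi_O\Sigma\Pi_O^\perp\|_F^2\lesssim n^2\tau^2$. We choose them from a countable dense set to ensure measurability.

Subtract the first relation for $(S,T')$ from that for $(S,T)$. Then $(\Pi_{S,T}-\Pi_{S,T'})\xi$ is $\approx_{n\tau}$ a function of $(S,T,T')$. Conditioning on these observations, Lemma A.2(i) gives $\Pi_{S,T}\approx_{n\tau}\Pi_{S,T'}$.

Next, by Eq. 7 and its version for $(T,S)$, the vector $(\Pi_{S,T}-\Pi_{T,S})\xi$ is $\approx_{n\tau}$ both a function of $(A,O)$ and a function of $(B,O)$. Lemmas A.1(iii) and A.2(i) give $\Pi_{S,T}\approx_{n\tau}\Pi_{T,S}$. Combining these two relations,

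$$\Pi_{S,T}\approx_{n\tau}\Pi_{S,T'}\approx_{n\tau}\Pi_{T',S}\approx_{n\tau}\Pi_{T',S'}.$$

Two projections have squared Frobenius distance at most $n$, so $\mathbb E\,\mathrm{Var}(\Pi_O|\xi)\lesssim n^3\tau^2$. Lemma A.6 with the identity projection gives $\mathrm{Var}(\Pi_O)\lesssim\zeta^2$. Hence some value $\Pi$ of $\Pi_O$ satisfies $\mathbb E\|\Pi_O-\Pi\|_F^2\lesssim\zeta^2$.

The vector $(\Pi-\Pi_O)(\xi-\mathbb E[\xi|O])$ has $L^2$ norm $O(\zeta)$, so Eq. 7 proves the first two claims.

For the third, use $\Pi\Sigma\Pi^\perp=\Pi(\Sigma-I/2)\Pi^\perp$ and the same identity for $\Pi_O$. This gives

$$\big(\mathbb E\|\Pi\Sigma-\Sigma\Pi\|_F^2\big)^{1/2}\lesssim n\tau+\lambda\zeta\lesssim n^{3/2}\sqrt\chi\,\tau.$$

By Eq. 2, $\Pi$ is within $O(\theta)$ of some matrix $\sum_kt_kE_{\{k\}}$. A nearest projection to that matrix is $E_{\mathcal K}$ with $\mathcal K=\{k:t_k>1/2\}$. The triangle inequality completes the proof. □

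**Assembling the theorem.**

*Proof. Assignment.* Say that a group $J$ of latents *locates* factor $k$ if $\xi_k$ is $\approx_\theta$ a function of $(Z_J,O)$. Two disjoint groups cannot both locate $k$. Otherwise, Lemma A.1(iii) would make $\xi_k$ close to a function of $O$, contradicting Lemma A.2(i) for small $\theta$. The empty group locates no factor, for the same reason.

Let $\mathcal K(J)$ be the set from Lemma A.7 with $A=Z_J$. Then $J$ locates every factor in $\mathcal K(J)$, and $J^c$ locates all the others. The sets $\mathcal K_i:=\mathcal K(\{i\})$ are therefore disjoint.

To see that they cover factor $k$, take the first $j$ with $k\in\mathcal K(\{1,\dots,j\})$. It exists because $j=M$ has this property. Both $\{1,\dots,j\}$ and $\{j,\dots,M\}$ locate $k$. By (P2) and Lemma A.1(iii), so does $\{j\}$. Its complement then cannot, so $k\in\mathcal K_j$. This uses only three groups, whatever the value of $M$.

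Now fix $i$. Let $A=Z_i$, $B=Z_{-i}$ and $E=E_{\mathcal K_i}$. Take $\Pi$ from Lemma A.7 and define $O_1,O_2$ as in Lemma A.6.

*Decoupling.* Let $O_1'$ be a fresh copy of $O_1$ given $\xi$. Replace its mean $\Pi\xi$ by $\Pi\phi(A,O)$, and make $A,B$ independent given $O$. These changes move the law of $(O,A,B,O_1')$ by $O(\zeta)$. In the new law, $B$ and $O_1'$ are independent given $O$. Lemma A.1(i) gives

$$\mathbb EH^2(P_{B|O,O_1'},P_{B|O})\lesssim\zeta^2.$$

The same holds with $O_1$ and $O_1'$ exchanged. So the unit vector $F(O)=\sqrt{dP_{B|O}/dP_B}\in L^2(P_B)$ satisfies $\mathbb E\,\mathrm{Var}(F|\xi,O_2)\lesssim\zeta^2$. By Lemma A.6 and convexity,

$$\mathbb EH^2(P_{B|O},P_{B|O_2})\lesssim\kappa\zeta^2\lesssim r_0^2.$$

Symmetrically, $\mathbb EH^2(P_{A|O},P_{A|O_1})\lesssim r_0^2$.

Since $\|\Pi-E\|_F<1$, there is an orthogonal matrix $R$ with $RER^\top=\Pi$ and $\|R-I\|_F\lesssim\theta$ (the direct rotation of Davis & Kahan, 1970). Taylor's theorem and integration by parts give

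$$\mathrm{KL}(P_{R\xi}\|P_\xi)=\mathbb E[v(R\xi)-v(\xi)]\le\mathrm{tr}(R-I)+\tfrac12\lambda\kappa\|R-I\|_F^2\lesssim r_0^2,\tag{8}$$

because $\mathrm{tr}(R-I)\le0$. The vectors $\Pi R\xi=RE\xi$ and $\Pi^\perp R\xi=RE^\perp\xi$ are independent, so $\mathcal D(O_1;O_2)\lesssim r_0$. Together with (P2), these bounds give

$$P_{O,A,B}\approx_{r_0}P_{O_1,A}\otimes P_{O_2,B}.\tag{9}$$

*Recovery.* By (P1) and convexity, $\mathbb EH^2(\mathcal N(\Pi\xi,I),P_{\Pi S|Z})\lesssim\tau^2$, where the Gaussian lives on the range of $\Pi$. Eq. 9 and Lemma A.1(i) allow us to drop $B$:

$$\mathbb EH^2\big(\mathcal N(\Pi\xi,I),P_{\Pi S|A}\big)\lesssim r_0^2.\tag{10}$$

Lemma A.1(ii) then gives $\Pi\xi\approx_{r_0}\psi(A)$. Also,

$$\sqrt\lambda\,\|(\Pi-E)\xi\|_{L^2}\lesssim\sqrt{\lambda\kappa}\,\theta=r_0.\tag{11}$$

Since $\sqrt L\,W=\sqrt\lambda\,\xi$ and $\lambda\le1$, this proves (i).

*Exclusivity.* For $t\le\gamma$, let $S^t=\sqrt{t/\gamma}\,S+\sqrt{1-t/\gamma}\,N$, which is an observation of $W$ at SNR $t$. Eq. 9 shows that $\mathcal D(A;B)$ and $\mathcal D(A;\Pi^\perp S^L)$ are $O(r_0)$. Appending independent noise in the range of $\Pi$ gives $\mathcal D(A;\sqrt\lambda\,\Pi^\perp\xi+N)\lesssim r_0$. By Eq. 11, replacing $\Pi^\perp$ with $E^\perp$ costs $O(r_0)$. This proves (ii).

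*Hierarchy.* Consecutive quantities in the following list differ by $O(r_0)$:

$$\mathcal D(A;X_t),\quad\mathcal D(A;S^t),\quad\mathcal D(A;\Pi S^t),\quad\mathcal D(\Pi\xi;\Pi S^t),\quad\mathcal D(E\xi;ES^t).$$

The first step uses (B2), and the second uses Eq. 9. The third uses Eq. 10, data processing and the identity $\mathcal D(A;Y)^2=\mathbb EH^2(P_{Y|A},P_Y)$. The last replaces $\xi$ by $R\xi$, using Eq. 8. This proves (iii).

*One factor per latent.* Since $\Pi$ and $E$ have equal rank, it suffices to exclude $\mathrm{rank}\,\Pi\ge2$ for small $r_0$. Suppose instead that this occurs along a sequence of models and codes with $r_0\to0$.

Choose a plane in the range of $\Pi$. Let $\xi^\circ,\psi^\circ,T_0$ be the projections of $\xi,\psi,S$ on this plane, and let $S^\perp$ be the rest of $S$. The law of $(S^\perp,A,T_0)$ is within $o(1)$ of two other laws:

- $Q$, which redraws $T_0$ from $\mathcal N(\psi^\circ(A),I_2)$;
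- $Q'$, which redraws $A$ from the Gaussian $q_i(\cdot|S)$ of (P3).

Hence the density of the absolutely continuous part of $Q$ relative to $Q'$ tends to 1 in probability. Its logarithm has the form

$$\langle T_0,\psi^\circ(A)\rangle+c_1(S^\perp,A)+c_2(S^\perp,T_0)-\log q_i(A|S^\perp,T_0).$$

Let $T_1,T_2$ be fresh observations of $\xi^\circ$. By equality in law, this expression also tends to zero with $T_1$ or $T_2$ in place of $T_0$. Subtracting cancels $c_1$. For $j=1,2$, the quantity $\langle T_j-T_0,\psi^\circ(A)\rangle$ is thus within $o_P(1)$ of a quadratic polynomial in $A$, with coefficients determined by $\Omega=(S^\perp,T_0,T_1,T_2)$.

The matrix with rows $T_j-T_0$ has a fixed law and is almost surely invertible. Hence $\xi^\circ$ lies within $o_P(1)$ of a curve determined by $\Omega$, whose two coordinates are polynomials of degree at most two.

Given $\Omega$, however, $\xi$ is regular. By Chebyshev's inequality, $\xi^\circ$ lies in a square of side 10 with conditional probability at least $0.84$. The curve consists of at most three coordinatewise monotone arcs, so for $u\le1$ its $u$-neighborhood meets the square in area $O(u)$. By Lemma A.2(iii), that neighborhood has probability at most $0.16+O(u)$. For small fixed $u$ this is a contradiction, which proves (iv). □

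### A.3 The Separation Constant

The link between independence and the Hessian of a log density is classical (Theis, 2004), as is the role of irreducible factors (Gutch & Theis, 2007).

**Lemma A.8.** *Let $\gamma\ge4L$.*

*(i) $\Delta_\gamma>0$ if and only if the $E_{\mathcal K}$ are the only orthogonal projections for which $\Pi W$ and $\Pi^\perp W$ are independent.*

*(ii) For scalar factors, this holds if and only if no two are Gaussian with equal variance. In that case, as $\gamma\to\infty$,*
$$\Delta_\gamma^2\to\min_{k\ne l}\mathbb E\big(V_k''(W_k)-V_l''(W_l)\big)^2>0.$$

*(iii) For scalar Gaussian factors, $\Delta_\gamma\asymp\min_{k\ne l}|a_k^{-1}-a_l^{-1}|$.*

*Proof.* (i) Let $p$ be the density of $\sqrt{2\gamma}\,W+N$. Then $2\Sigma=I+\nabla^2\log p$. A symmetric matrix commutes with every value of $\Sigma$ exactly when its spectral projections do. A projection does so exactly when $\log p$ is additive across its range and kernel. By characteristic functions, this is equivalent to independence of $\Pi W$ and $\Pi^\perp W$. This identifies the kernel of the quadratic form on the left of Eq. 2.

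(ii) Here $\Delta_\gamma^2=16\gamma^2\min_{k\ne l}\mathbb E(\Sigma_{kk}-\Sigma_{ll})^2$. The diagonal entries are independent, so two agree almost surely only if they equal the same constant. By the formula in (i), both factors are then Gaussian with the same variance. The converse is immediate.

For the limit, the Cramér–Rao and Brascamp–Lieb inequalities give

$$1/\mathbb E[2+V_k''/\gamma\mid O]\le\Sigma_{kk}\le\mathbb E[1/(2+V_k''/\gamma)\mid O].$$

Thus $4\gamma\Sigma_{kk}=2\gamma-\mathbb E[V_k''|O]+O(L^2/\gamma)$. Since $V_k''$ is bounded and continuous, $\mathbb E[V_k''|O]\to V_k''(W_k)$ in $L^2$.

(iii) Use $\Sigma_{kk}=(2+1/(\gamma a_k))^{-1}$. □

If $\Delta_\gamma=0$ and $X=W$, part (i) supplies a code $(\Pi W,\Pi^\perp W)$ that has zero gap at every SNR, although $\Pi$ is not a factor projection.

### A.4 Gap of the Factor Code

*Proof of Corollary 3.2.* Fix $t=j\gamma$ with $j\in\{1,2\}$. Let $P$ be the law of $(W,X_t)$. Let $P^0$ be the corresponding law with $x_0+UW$ in place of $X$, and let $p^0$ be its posterior density. The chain rule gives

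$$I(X;X_t|W)+\mathrm{KL}(P\|P^0)\le t\varepsilon^2/2.$$

Since $p^0$ factorizes, it is an admissible encoder. Hence $\mathcal G_t(W)\le t\varepsilon^2/2$, proving (a).

Using a Gaussian $q$ instead adds

$$\mathbb E_P\log(p^0/q)\le\mathrm{KL}(P\|P^0)+\log\mathbb E_{P^0}[p^0/q],$$

by the Donsker–Varadhan inequality.

Work with one coordinate of $\xi$, centered at its posterior mode. Its potential $w$ satisfies $|w''-j|\le\frac14$ and $|w'''|\le b:=L_3\gamma^{-3/2}$. Take $q=\mathcal N(0,1/w''(0))$, and let $\mathcal R(u)$ be the remainder after the quadratic Taylor polynomial of $w$. Then

$$|\mathcal R(u)|\le\min\{b|u|^3/6,\ u^2/4\},\qquad q(u)e^{-2\mathcal R(u)}\lesssim e^{-u^2/8}.$$

Jensen's inequality gives $\mathbb E_qe^{-\mathcal R}\gtrsim1$. Therefore

$$\int\frac{(p^0)^2}{q}-1=\frac{\mathrm{Var}_q(e^{-\mathcal R})}{(\mathbb E_qe^{-\mathcal R})^2}\lesssim\mathbb E_q\big[\mathcal R^2(1+e^{-2\mathcal R})\big]\lesssim b^2.$$

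Multiplying over coordinates gives $\mathcal G_t^{\mathcal N}(W)\le t\varepsilon^2+O(Kb^2)$. With Lemma A.8, this proves (b). □

When $X$ is an injective function of $W$, encoders with positive variance approach the same bounds. For $Z=W+\sigma N$, convolving $q$ with the added noise does not increase the KL term. The other term is at most $\frac t2\mathbb E|X-\mathbb E[X|Z]|^2$, which tends to zero with $\sigma$.

### A.5 Proofs of the Lower Bounds

*Proof of Proposition 4.1.* In each case, $Z_i$ is proportional to $c_1y_1+c_2y_2$ for a unit vector $c$ with $|c_1|,|c_2|\gtrsim\vartheta$. Given $Z_i$, each $y_k$ is therefore Gaussian with variance $\gtrsim\vartheta^2$. This proves the error bound. All three codes are lossless.

In (a), the posterior covariance of $Z$ is $I$.

In (b), the posterior precision at SNR $t$ is $tI+R\Lambda^{-2}R^\top$. Its correlation coefficient $c$ satisfies $|c|\le\vartheta(a_1^{-1}-a_2^{-1})/t\le\frac14$. The gap is $-\frac12\log(1-c^2)\lesssim c^2$, and Lemma A.8(iii) applies.

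In (c), $Z\sim\mathcal N(0,\Lambda^2)$ is a rotation of $X$, so its posterior is a diagonal Gaussian. Moreover,

$$\varepsilon=\|R\Lambda R^\top-\Lambda\|_F=\sqrt2\,(\sqrt{a_2}-\sqrt{a_1})\sin\vartheta.$$

Substitute $\gamma=4/a_1$ and apply Lemma A.8(iii). □

*Proof of Proposition 4.2. Construction.* Take a nonzero $b\in C_c^\infty((-1,1)^2)$ and a small $s>0$. Set $u_1(x)=x_1+sb(x)$. Its gradient lines are the graphs solving

$$\frac{dx_2}{dx_1}=\frac{s\,\partial_2b}{1+s\,\partial_1b}.$$

Let $u_2(x)$ be the height at which the line through $x$ meets $\{x_1=-1\}$. Then $\nabla u_1\perp\nabla u_2$.

The map $u-\mathrm{id}$ vanishes when $x_1\le-1$ or $|x_2|\ge1$, and does not depend on $x_1$ when $x_1\ge1$. It is therefore uniformly $O(s)$, as is each of its derivatives, and $u$ is a bi-Lipschitz diffeomorphism. Put $f(y)=u^{-1}(\Lambda y)$. Since $Du$ has orthogonal rows, $Df$ has orthogonal columns.

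The potential of $X$ is $\sum_ku_k^2/(2a_k)-\log\det Du$, up to a constant. Its Hessian is bounded, because $u_k$ is bounded on the support of $\nabla^2u_k$.

Finally, $\partial_1\partial_2f\not\equiv0$. Otherwise $f$ would be additive. It agrees with $\Lambda y$ on a horizontal line and on a vertical line, so it would agree everywhere, contradicting $b\ne0$.

*The pixel code.* Let $t=1/\gamma$, and let $J(t)$ be the Fisher information of $X+\sqrt tN$. Then $J(t)\uparrow J(0)<\infty$ as $t\downarrow0$. Use the encoder $\mathcal N(\mathbb E[X|X_\gamma],tI)$, whose mean has squared error $2t-t^2J(t)$. By de Bruijn's identity,

$$\mathcal G_\gamma^{\mathcal N}(X)\le h(X+\sqrt tN)-h(X)-\tfrac t2J(t)=\tfrac12\int_0^t\big(J(t')-J(t)\big)\,dt'=o(t).$$

*Aligned codes.* Every aligned code has gap $I(y_1;y_2|X_\gamma)$. For large $\gamma$, Lemma A.3 applies with $\xi=\sqrt\gamma X$, $(A,B)=(y_1,y_2)$, $x=\sqrt\gamma f$ and $\tau^2$ equal to this gap. Thus the gap is $\gtrsim\|m\|_*^2$.

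Choose an open rectangle on which some component of $\partial_1\partial_2f$ has absolute value at least $c>0$. When both posterior samples $y,y'$ lie in it,

$$|m|\ge c\sqrt\gamma\,|y_1-y_1'|\,|y_2-y_2'|.$$

Since $y-y'\to0$ in probability, this event has probability tending to some $p>0$.

Given $X_\gamma$, $y'$ and the other coordinate of $X$, the $k$-th coordinate of $X$ has density $O(\sqrt\gamma)$. Also $\partial_ku_k\ge\frac12$. Hence $\Pr(|y_k-y_k'|\le c'\gamma^{-1/2})=O(c')$, with a constant depending on $a_k$. For a small fixed $c'$ and all large $\gamma$, it follows that $|m|\ge cc'^2\gamma^{-1/2}$ with probability at least $p/2$. The gap is therefore at least $c_f/\gamma$. □
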